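# Learning Rates of CART Decision Trees for Data Streams with Randomly Perturbed Hölder Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decision trees for data streams, such as the Hoeffding tree and dsCART, split a leaf holding $m$ elements when its two best Gini gains differ by more than a threshold of order $m^{-1/2}$. We determine how fast such trees learn when tie breaking is turned off. The stream is i.i.d. and numerical attributes are divided into randomly shifted bins. The relevant attributes have a positive Hölder density, and the others are independent noise. The class probabilities are an arbitrary Hölder function of effective dimension $d$, bounded away from zero, plus an arbitrarily small random perturbation.

After $n$ elements, the mean absolute error of the estimated class probabilities is almost surely at least $n^{-1/(d+4)-o(1)}$, whatever the constant in the threshold. A threshold with an extra logarithmic factor attains this exponent with probability at least $1-\alpha$. If the test is applied to the square roots of the gains, then with probability at least $1-\alpha$ every split uses the truly best attribute and the error is at most $n^{-1/(d+2)+o(1)}$. No algorithm, batch or streaming, has a better worst-case exponent in this model. The tree is greedy, makes one pass, and knows neither the smoothness nor the relevant attributes.

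*Keywords:* data streams, decision trees, CART, Gini index, minimax rate, smoothed analysis

## 1. Introduction

A classifier predicts a class $Y\in\{1,\dots,K\}$ from a vector $X$ of $D$ attributes. The CART algorithm [2] builds one by repeatedly choosing the binary split with the largest Gini gain. On a data stream the gains must be estimated, so each leaf waits until a statistical test identifies its best attribute. A leaf that waits too long leaves the tree coarse. The purpose of sharpening the test is therefore to obtain a smaller error from the same number of elements.

This paper asks how the error depends on the test, and how small it can be. Earlier work falls into four groups.

a) The Hoeffding tree [7], the McDiarmid tree [17] and the dsCART algorithm of Rutkowski, Jaworski, Pietruczuk and Duda [16] compare the difference of the two best gains with $c_0/\sqrt m$. In dsCART, $c_0=z_{1-\alpha}\sqrt{2(5K^2-8K+4)}$. Further confidence bounds appear in [6], and a test using the actual variance was proposed in [11]. The recent work [1] gives tests valid under optional stopping and shows that the risk is monotone. These analyses do not give the rate at which the risk approaches its minimum.

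b) Consistency of a family of online forests was proved in [5]. Mondrian trees can be grown online and attain minimax rates [15]. Their splits ignore the labels, and their rates depend on the total number of attributes.

c) Guarantees for greedy batch trees have mostly required an additive concept [12, 18] or a sufficient impurity decrease in every box [4, 13]. The effect of the stopping rule on the adaptivity of batch CART is studied in [22]. Adaptation to anisotropic smoothness or to the relevant attributes is available without such conditions for trees found by global optimization over a stored sample [8, 19].

d) Smoothed analysis [20] studies an arbitrary input after a small random perturbation. The same idea underlies the notion of "almost every function" in [10]. It was applied to greedy trees for Boolean juntas in [3].

We carry out a smoothed analysis of stream trees with numerical attributes. The stream is i.i.d., the bins are randomly shifted, and the concept is a perturbed Hölder function of effective dimension $d$. The density of the relevant attributes is positive and Hölder, and the other attributes are independent noise. In this model the contributions are as follows.

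i. Without tie breaking, no threshold of the form $c_0/\sqrt m$ estimates the class probabilities faster than $n^{-1/(d+4)-o(1)}$ (Theorem 1). The exponent is attained when the threshold has a logarithmic factor (Theorem 2).

ii. Applying the test to the square roots of the gains gives the exponent $1/(d+2)$ (Theorem 2), which is minimax optimal (Theorem 3). The bound depends only logarithmically on $D$. The unperturbed concept need not be additive or monotone, and it need not satisfy any impurity decrease condition.

iii. The optimal exponent is compatible with the goal of [7, 16]. With probability at least $1-\alpha$, all splits ever made use the truly best attribute.

iv. The loss also affects classification accuracy. For a two-class linear concept with $s$ uniform attributes, the rules in item i have excess error at least $n^{-2/(s+4)-o(1)}$. The new test with relative tie breaking has at most $n^{-2/(s+2)+o(1)}$, with probability at least $1-\alpha$ (Theorem 4).

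A random perturbation makes small gains and near ties unlikely in any fixed box. The difficulty is that the tree chooses its boxes from the perturbed data, so it might be led to the exceptional ones. Lemma 5 shows that with shifted bins this adaptivity costs only a logarithmic factor, under every splitting rule. Random thresholds are a known device [9]. Comparisons of empirical and true gains in the spirit of Lemma 1 are familiar from batch analyses such as [13], and we claim no novelty for that lemma.

Section 2 describes the trees and the model. Section 3 states the main results, and Section 4 gives the algorithm. Section 5 compares classification accuracy, and Section 6 concludes. The proofs are in Appendix A.

## 2. The CART algorithm for streams with numerical attributes

The elements $(X_t,Y_t)$ are i.i.d. with $X_t\in[0,1]^D$. Let $\eta(x)\in\mathbb R^K$ be the vector of class probabilities at $x$. All norms are Euclidean.

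Every node is a box $Q$. Fix an integer $B\ge2$. When a node is created, it draws fresh independent shifts $U_1,\dots,U_D$, uniform on $[0,1]$. If its $j$-th side is $[a_j,a_j+h_j]$, the candidate thresholds for attribute $j$ are

$$a_j+h_j\,\frac{b+U_j}{B+2},\qquad b=1,\dots,B. \tag{1}$$

As in [16], numerical attributes are thus binned. Here the bins refer to the current box, they are shifted at random, and an attribute may be used again below a split.

For a candidate split, let $p$ be the conditional probability of the left child, and let $q_L,q_R$ be the class distributions of the children. The Gini gain and the *root gain* are

$$g=p(1-p)\|q_L-q_R\|^2,\qquad r=\sqrt g. \tag{2}$$

Both are zero if a child is empty. Let $r_j$ be the largest root gain among the candidates of attribute $j$. Let $r_{(1)}\ge r_{(2)}$ be the two largest values of $r_j$, with $r_{(2)}=0$ if $D=1$. A bar denotes the same quantity computed from the $m$ elements that the node has received as a leaf. Splits are never revised.

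After $n$ elements, the tree gives an estimate $\hat\eta_n$ which is constant on each leaf. Its errors are

$$R_{n,\kappa}=\int\|\hat\eta_n(x)-\eta(x)\|^\kappa\,P_X(dx),\qquad \kappa=1,2. \tag{3}$$

The quantity $R_{n,2}$ is the excess Brier score, the loss that underlies the Gini index. The excess misclassification probability is at most $\sqrt2\,R_{n,1}$.

The class depends on $s$ *relevant* attributes, which we number $1,\dots,s$. They have smoothness exponents $\beta_1,\dots,\beta_s\in(0,1]$. The algorithm knows none of this. Put

$$\rho(x,x')=\max_{j\le s}|x_j-x_j'|^{\beta_j},\qquad d=\sum_{j\le s}\frac1{\beta_j}. \tag{4}$$

For Lipschitz concepts the effective dimension $d$ equals $s$. Fix $\Lambda>0$ and $\sigma>0$. We make three assumptions.

**(A1)** The relevant attributes have a joint density $\pi$ on $[0,1]^s$ with $|\ln\pi(x)-\ln\pi(x')|\le\Lambda\rho(x,x')$. The vector of the other attributes has an arbitrary fixed law and is independent of the relevant attributes and the class.

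**(A2)** The concept is
$$\eta(x)=f(x)+\sigma\sum_{j\le s}w_j(x_j).$$
Here $f$ is any fixed function whose values are probability vectors with all coordinates at least $2s\sigma$, and $\|f(x)-f(x')\|\le\Lambda\rho(x,x')$.

**(A3)** The perturbation is either *multiscale*,
$$w_j(z)=\sum_{l\ge1}l^{-2}2^{-l\beta_j}\sum_{i=0}^{2^l-1}\xi_{jli}\,\psi(2^lz-i),\qquad \psi(z)=\max\{0,\min(z,1-z)\},$$
or, when all $\beta_j=1$, it may be *linear*, $w_j(z)=\xi_jz$. The coefficients, denoted jointly by $\xi$, are drawn once before the stream starts. They are independent and uniform in the unit ball of $\mathcal H=\{v\in\mathbb R^K:\sum_kv_k=0\}$.

In both cases $\|w_j\|\le1$ and $\|w_j(z)-w_j(z')\|\le2|z-z'|^{\beta_j}$. Hence the perturbation is small in the Hölder norm when $\sigma$ is small. The function $\eta$ is Hölder, and its coordinates are at least $s\sigma$. Any Hölder concept with a positive level of uniform label noise can serve as $f$, for all sufficiently small $\sigma$.

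## 3. Main Results

A splitting rule is of *Hoeffding type* if, for some $c_0>0$, it splits a leaf only when $m\ge1$ and some candidate has $\bar g>c_0/\sqrt m$. The rule may choose any candidate and any leaf estimates. This covers the Gini tests of [7, 16, 17] at any usual confidence level, with tie breaking turned off as in the real-data experiment of [16].

**Theorem 1.** *Assume (A1)–(A3). For every rule of Hoeffding type and $\kappa=1,2$, almost surely*

$$R_{n,\kappa}\ge n^{-\kappa/(d+4)-o(1)}. \tag{5}$$

We now define two tests. Let $\gamma\in\{1,2\}$, $\theta\in[0,1)$ and $\alpha\in(0,1)$. Suppose that the $t$-th element of the stream is the $m$-th element of a leaf. The leaf is split at its empirically best candidate if

$$\bar r_{(1)}^{\,\gamma}-(1-\theta)\,\bar r_{(2)}^{\,\gamma}>8\gamma\sqrt{\frac{L_t}{m}},\qquad L_t=\ln\frac{126\,DB\,t^4}{\alpha}. \tag{6}$$

We call (6) the *gain test* if $\gamma=2$ and the *root test* if $\gamma=1$. The gain test is of Hoeffding type. The value $\theta=0$ means no tie breaking, and $\theta>0$ gives a relative tolerance for ties. A leaf predicts with the class frequencies of its own sample or of its parent's sample, whichever is larger.

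**Theorem 2.** *Assume (A1)–(A3) and grow the tree with test (6). If the perturbation is linear and $\theta=0$, assume also that the relevant attributes are independent. There is an event $\mathcal E$, with $P(\mathcal E\mid\xi)\ge1-\alpha$ for every $\xi$, which has the following properties.*

*(a) On $\mathcal E$, every split uses a relevant attribute $j^*$ with $r_{j^*}^\gamma>(1-\theta)r_j^\gamma$ for all $j\ne j^*$. For $\theta=0$ this is the truly best attribute of the node.*

*(b) For $\kappa=1$ and all $N\ge2$,*

$$E\Big[\mathbf 1_{\mathcal E}\max_{N\le n\le2N}R_{n,\kappa}\Big]\le C(\ln N)^{4s+8}\left(\frac{\ln(DN/\alpha)}{N}\right)^{\kappa/(d+2\gamma)}. \tag{7}$$

*If $\theta>0$ and the perturbation is multiscale, then (7) also holds for $\kappa=2$. The expectation includes $\xi$, and $C$ depends only on $s,\beta,\Lambda,\sigma,K,B,\theta$.*

*(c) In the cases covered by (b), $R_{n,\kappa}\le n^{-\kappa/(d+2\gamma)+o(1)}$ almost surely on $\mathcal E$.*

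By Theorems 1 and 2, the gain test has $R_{n,1}=n^{-1/(d+4)+o(1)}$ almost surely on $\mathcal E$. The root test has $R_{n,1}\le n^{-1/(d+2)+o(1)}$. The next statement is the classical minimax bound, with a check that the perturbation does not weaken it.

**Theorem 3.** *Let $X$ be uniform and $\sigma\le1/(4Ks)$. For every $n$ and every estimator based on $n$ elements, there is an $f$ satisfying (A2) for which $E R_{n,\kappa}\ge c\,n^{-\kappa/(d+2)}$, $\kappa=1,2$. This holds even if the estimator knows $\xi$, $\beta$ and the relevant attributes. The constant $c>0$ depends only on $s,\beta,\Lambda,K$.*

Proofs: see Appendix A.

**Remark 1.** The exponents have a simple interpretation. A well-shaped box of $\rho$-diameter $H$ receives about $nH^d$ elements, and its best gain is about $H^2$. The gain test needs about $H^{-4}$ elements to detect this gain, and the root test needs about $H^{-2}$. The fluctuation of an empirical gain shrinks with the gain itself. A constant bound on its variance discards this fact.

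**Remark 2.** The perturbation cannot be omitted. Let $X$ be uniform, $K=2$ and $\eta_1(x)=\frac12+(x_1-\frac12)(x_2-\frac12)$. Every gain in the root is zero, so on $\mathcal E$ the root is never split.

**Remark 3.** Forcing a split after a fixed number of elements does not repair (5) if the leaves predict with their own or their parents' frequencies. The estimates then lie in a fixed finite set. For a continuous nonconstant $\eta$, the error stays bounded away from zero.

**Example 1.** Suppose that two of $D=30$ attributes are relevant, both with $\beta_j=1$. The exponents for $R_{n,1}$ are $1/6$ for the gain test and $1/4$ for the root test. Up to factors $\varepsilon^{o(1)}$, an error $\varepsilon$ requires $\varepsilon^{-6}$ elements with the first test, while $\varepsilon^{-4}$ suffice with the second.

## 4. The rootCART Algorithm

The root test uses the same counts as dsCART. A leaf needs $O(DBK)$ counters, and one test takes $O(DBK)$ operations.

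**Algorithm 1: rootCART**

Inputs: a stream, the number $B$, the level $\alpha$ and the tolerance $\theta$.

1. Create the root, draw its thresholds (1), and set its counts to zero.
2. For $t=1,2,\dots$:
   - Sort $(X_t,Y_t)$ into a leaf.
   - For each attribute, increment the count of the corresponding bin and class.
   - Compute $\bar r_1,\dots,\bar r_D$ from (2).
   - If (6) holds with $\gamma=1$, split at the empirically best candidate. Give each child fresh thresholds, zero counts and a copy of the parent's class totals.
3. To predict, normalize the leaf's class totals or the copied totals, whichever represent more elements.

## 5. Comparison with Hoeffding-type rules in classification accuracy

Theorem 1 concerns class probabilities. The next result shows that the loss also appears in the misclassification probability, already for a linear concept with no perturbation.

**Theorem 4.** *Let $K=2$, $D=s$, let $X$ be uniform, and let $\eta_1(x)=\frac14+\frac1{2s}\sum_jx_j$. Let $\Delta_n$ be the misclassification probability of the tree minus the Bayes error.*

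*(a) For every rule of Hoeffding type, almost surely $\Delta_n\ge n^{-2/(s+4)-o(1)}$.*

*(b) For rootCART with $\theta>0$, with probability at least $1-\alpha$, $\Delta_n\le n^{-2/(s+2)+o(1)}$.*

Proof: see Appendix A.

**Example 2.** For a diagonal class boundary in the square, the two exponents are $1/3$ and $1/2$. The lower bound applies to both the McDiarmid constant and the Gaussian constant compared in [16].

## 6. Conclusions

For randomly perturbed Hölder concepts and shifted bins, Hoeffding-type tests without tie breaking learn at best as if the effective dimension were larger by two. Taking square roots before the comparison removes this loss. The resulting tree is minimax optimal in mean absolute error up to logarithmic factors, and it still certifies the attribute of every split.

The results identify exponents, and the logarithmic factors have not been optimized. The certificate concerns the attribute and does not cover the choice among its thresholds. Concept drift and tie-breaking deadlines that grow over time are outside the analysis, and no experiments are reported.

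## Appendix A.

The letters $c,C$ denote positive constants which may change from line to line. They depend only on $s,\beta,\Lambda,\sigma,K,B,\theta$ unless stated otherwise.

For a box $Q$ put $H_j=h_j^{\beta_j}$, and call $H(Q)=\max_{j\le s}H_j$ its *size*. A cut multiplies one side by a factor between $1/(B+2)$ and $(B+1)/(B+2)$. In particular, it divides the size by at most $B+2$. By (A1), the density and the ratio of any two of its values lie in $[e^{-\Lambda},e^{\Lambda}]$.

For a split, let $\varphi$ be the indicator of the right child, standardized to mean 0 and variance 1 given $Q$. Then

$$r=\|E[\eta\varphi\mid Q]\|,\qquad E[\eta\varphi\mid Q]\in\mathcal H. \tag{A.1}$$

We also need an elementary estimate. For $b,b'\in\mathcal H$, $A>0$ and $|A'|\le A/2$,

$$\operatorname{vol}\big\{z\in\mathcal H:\|z\|\le1,\ \big|\,\|b+Az\|-\|b'+A'z\|\,\big|\le u\big\}\le Cu/A. \tag{A.2}$$

Indeed, along each ray from $z_0=-b/A$, the difference of the norms increases at rate at least $A/2$. So the set meets each ray in length at most $4u/A$. The rays meeting the unit ball have solid angle at most $C(1+\|z_0\|)^{-(K-2)}$, and they meet it within distance $1+\|z_0\|$ of $z_0$. Polar coordinates give (A.2). Taking $b'=0$ and $A'=0$, a single coefficient $\zeta$ of the perturbation satisfies

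$$P(\|b+A\zeta\|\le u)\le Cu/A. \tag{A.3}$$

**Lemma 1.** *Consider a fixed split and $m$ i.i.d. elements from any distribution, and let $L\ge2$. Then $|\bar r-r|\le4\sqrt{L/m}$ with probability at least $1-4e^{-L}$. The vector of class frequencies is within $(1+\sqrt L)/\sqrt m$ of its mean with probability at least $1-e^{-L}$.*

*Proof.* The distance of the frequencies from their mean has expectation at most $m^{-1/2}$. Changing one element changes it by at most $\sqrt2/m$. McDiarmid's inequality [14] gives the second claim.

Apply that claim in each nonempty child, conditionally on which elements go left. For an empty child, set its empirical class distribution equal to the true one. With probability at least $1-2e^{-L}$,

$$\sqrt{\bar p(1-\bar p)}\,\big(\|\bar q_L-q_L\|+\|\bar q_R-q_R\|\big)\le\sqrt2\,(1+\sqrt L)/\sqrt m.$$

By Chernoff's bound, $\mathrm{KL}(\bar p\,\|\,p)\le L/m$ with probability at least $1-2e^{-L}$. Moreover,

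$$\Big(\sqrt{\bar p(1-\bar p)}-\sqrt{p(1-p)}\Big)^2\le(\sqrt{\bar p}-\sqrt p)^2+(\sqrt{1-\bar p}-\sqrt{1-p})^2\le\mathrm{KL}(\bar p\,\|\,p).$$

The first inequality holds because $(a,b)\mapsto ab$ is 1-Lipschitz on the unit disc. Since $\|q_L-q_R\|\le\sqrt2$, we obtain $|\bar r-r|\le\sqrt2(1+2\sqrt L)/\sqrt m\le4\sqrt{L/m}$. □

**Lemma 2.** *A candidate split on a relevant attribute $j$ has $c\le p\le1-c$ and $r\le CH_j$. A split on any other attribute has $r=0$. If $\varphi'$ belongs to a candidate on a relevant attribute other than $j$, then*

$$\big|E[\varphi'\mid Q,X_j=z]-E[\varphi'\mid Q,X_j=z']\big|\le C|z-z'|^{\beta_j}. \tag{A.4}$$

*Proof.* The bounds on $p$ follow from (1) and the bounds on the density. They imply $|\varphi'|\le C$.

Within $Q$, consider the conditional densities of the other relevant attributes given $X_j=z$ and given $X_j=z'$. Their ratio lies between $\exp(\pm2\Lambda|z-z'|^{\beta_j})$, which gives (A.4). Since $\eta$ is bounded and Hölder, the same bound holds with $\eta$ in place of $\varphi'$. Hence $\|q_L-q_R\|\le CH_j$. The claim about the other attributes follows from (A1). □

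**Lemma 3.** *Fix a rule of Hoeffding type and $\varepsilon>0$. For all $\xi$, $x$ and $n$, the leaf containing $x$ at time $n$ has size less than $n^{-1/(d+4)-\varepsilon}$ with probability at most $Cn^{-c}$. Here the constants may also depend on $c_0,D,\varepsilon$.*

*Proof.* Put $H=c_1n^{-1/(d+4)}$, where $c_1<1$ is chosen below. We first show that a node of size at most $H$, given the past at its creation, remains unsplit at time $n$ with probability at least a constant $p_0>0$. This is clear if its box has probability zero.

Consider the sequence of later elements which fall in the box, and condition on all their classes. For a fixed candidate, the elements go left independently, with probability $p_k$ for class $k$. For an irrelevant attribute, all $p_k$ are equal. For a relevant one, $c\le p_k\le1-c$ and $|p_k-p|\le CH$, because $\eta_k\ge s\sigma$ and $\eta$ varies by at most $CH$ on the box.

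Let $\bar q$ be the frequencies of the first $m$ classes. Consider the auxiliary i.i.d. model with class distribution $\bar q$ and the same $p_k$. Put $p'=\sum_k\bar q_kp_k$. The gain in this model is zero for an irrelevant attribute, and otherwise it equals

$$\frac{\sum_k\bar q_k^{\,2}(p_k-p')^2}{p'(1-p')}\le CH^2.$$

In the auxiliary model, $\bar q$ is a most likely frequency vector for $m$ elements, so it has probability at least $(m+1)^{-K}$. Given this vector, $\bar r$ has the same law as in our conditioned sequence. Lemma 1 therefore gives $\bar r\le CH+4\sqrt{L/m}$, except with conditional probability $4(m+1)^Ke^{-L}$.

Take $L=\ln(8DB(m+1)^{K+2})$. With conditional probability at least $1/2$, the bound then holds for all $m$ and all candidates.

Choose $m_0$ so that $4\sqrt{L/m}\le\frac12\sqrt{c_0}\,m^{-1/4}$ for $m>m_0$. With probability at least $K^{-m_0}$, the first $m_0$ classes coincide. In that case all empirical gains vanish for $m\le m_0$.

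The arrival times in the box are independent of this sequence. By Markov's inequality, with probability at least $1/2$ the box receives at most $m_1=CnH^d=Cc_1^{d+4}H^{-4}$ of the next $n$ elements. For small $c_1$ we have $CH\le\frac12\sqrt{c_0}\,m_1^{-1/4}$.

On these three events, $\bar g\le c_0/\sqrt m$ for every candidate up to time $n$. So we may take $p_0=K^{-m_0}/4$.

The first node of size at most $H$ on the path of $x$ has size greater than $H/(B+2)$. Hence the leaf has size at most $H(B+2)^{-i-1}$ with probability at most $(1-p_0)^i$. Taking $i$ proportional to $\varepsilon\ln n$ completes the proof. □

**Proof of Theorem 1.** By Jensen's inequality it suffices to treat $\kappa=1$.

We first show that $\eta$ varies near almost every point. Let $x'$ be obtained from $x$ by adding $\pm2^{-l}$ to a relevant coordinate $j$, and suppose that $x'$ lies in the cube. In the multiscale case, one coefficient enters $\eta(x)-\eta(x')$ with weight

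$$\sigma l^{-2}2^{-l\beta_j}\operatorname{dist}(2^lx_j,\mathbb Z).$$

For almost every $x$, the last factor is positive for all $l$ and at least $l^{-2}$ for all large $l$. In the linear case the weight has absolute value $\sigma2^{-l}$. By (A.3) and the Borel–Cantelli lemma, for almost every $(\xi,x)$ there is $e(x)>0$ such that

$$\|\eta(x)-\eta(x')\|\ge e(x)\,l^{-6}2^{-l\beta_j} \tag{A.5}$$

for all such $x'$, $j$ and $l\ge1$. Fix a typical $\xi$, and choose $e_0>0$ so that $G=\{x:e(x)\ge e_0\}$ has probability at least $1/2$. Constants may now depend on $e_0$ and $\varepsilon$.

Call a leaf at time $n$ *large* if its size $H$ is at least $(2n)^{-1/(d+4)-\varepsilon}$. The bounds of Lemma 3 are summable over powers of two, and leaves only shrink. Thus the total probability of the large leaves tends to 1 almost surely.

Let a large leaf $Q$ contain a point $x\in G$. Choose $j$ with $H_j=H$, and choose $l$ with $h_j/4<2^{-l}\le h_j/2$. Then $l\le C\ln n$, and one of the two points $x'$ lies in the closure of $Q$. By (A.5), $\|\eta(x)-\eta(x')\|\ge\delta H$ with $\delta=c(\ln n)^{-6}$.

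At one of the points $x,x'$, the leaf estimate is wrong by at least $\delta H/2$. By the Hölder condition, it is wrong by at least $\delta H/4$ within $\rho$-distance $c\delta H$ of that point. This neighbourhood has conditional probability at least $c\delta^d$ in $Q$. Summing over the large leaves that meet $G$ gives, for all large $n$,

$$R_{n,1}\ge c\,\delta^{d+1}(2n)^{-1/(d+4)-\varepsilon}.$$

Let $\varepsilon$ decrease to zero along a sequence. □

We turn to the upper bound, beginning with a box that does not depend on $\xi$.

**Lemma 4.** *Let $M\ge2$. Fix a box of size $H$ whose relevant sides are at least $(B+2)^{-M}$, and fix its shifts. The following bounds hold over $\xi$.*

*(i) $P(r_{(1)}\le u)\le(CM^2u/H)^\kappa$ for $\kappa=1$. In the multiscale case this also holds for $\kappa=2$.*

*(ii) $P(r_{(1)}-r_{(2)}\le u)\le CM^4u/H$. In the linear case this requires independent relevant attributes.*

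*Proof.* Call each function $\sigma l^{-2}2^{-l\beta_j}\psi(2^lx_j-i)$ a *tent*. Suppose that its support lies in side $j$ and has length at least $ch_j$. Then $l\le CM$, so its mean on the box is at least $cM^{-2}H_j$. Its maximum is at most $H_j$.

(i) Choose $j$ with $H_j=H$. In the linear case, $\xi_j$ enters (A.1), for a split on attribute $j$, with weight $\sigma E[X_j\varphi\mid Q]\ge cH$. Condition on the other coefficients and apply (A.3).

In the multiscale case, the first two thresholds of attribute $j$ divide the box into three parts. Each part has conditional probability at least $c$. Let $q^1,q^2,q^3$ be their class distributions. If $r_j\le u$, then $q^1$ and $q^3$ are within $Cu$ of the class distribution of the box, and hence so is $q^2$. Thus $\|q^1-q^2\|\le Cu$ and $\|q^3-q^2\|\le Cu$.

Choose one tent inside the first part and one inside the third, each with support of length at least $ch_j$. Their coefficients affect only $q^1$ and $q^3$, respectively. Given the other coefficients, two independent applications of (A.3) give the bound for $\kappa=2$. This implies the bound for $\kappa=1$.

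(ii) The case $r_{(2)}=0$ is covered by (i). Otherwise there are candidates on distinct relevant attributes $i,i'$, with $H_i\ge H_{i'}$, whose root gains $r,r'$ satisfy

$$|r-r'|\le u,\qquad r_{(1)}\le CH_i. \tag{A.6}$$

The second inequality comes from Lemma 2. There are at most $(sB)^2$ pairs of candidates, so we may fix one. Let $\varphi,\varphi'$ be its standardized indicators. We select one or two coefficients of $w_i$ such that, given all the others,

$$P(|r-r'|\le u)\le CM^2u/H_i. \tag{A.7}$$

In the linear case select $\xi_i$. It has weight at least $cH_i$ in $E[\eta\varphi\mid Q]$. By independence, it has weight zero in $E[\eta\varphi'\mid Q]$. So (A.2) gives (A.7).

In the multiscale case let $\lambda\le1/(2B+4)$ be a small constant, and choose $l$ with $\lambda h_i/2<2^{-l}\le\lambda h_i$. Take two tents $\psi_-,\psi_+$ of level $l$, one on each side of the threshold of $\varphi$, both supported within distance $2^{1-l}$ of it. Denote their coefficients by $\zeta_\pm$, and put

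$$v_\pm=E[\psi_\pm\mid Q],\qquad y_\pm=E[\psi_\pm\varphi'\mid Q]/v_\pm.$$

Then $v_\pm\ge cM^{-2}H_i$ and $v_+/v_-\le C$. By (A.4), we can fix $\lambda$ so that $|y_+-y_-|\le1$. The two values of $\varphi$ satisfy $\varphi_+-\varphi_-=(p(1-p))^{-1/2}\ge2$.

Put $S=\zeta_-+(v_+/v_-)\zeta_+$. The two tents contribute

$$v_-\varphi_-S+v_+(\varphi_+-\varphi_-)\zeta_+\qquad\text{and}\qquad v_-y_-S+v_+(y_+-y_-)\zeta_+$$

to $E[\eta\varphi\mid Q]$ and $E[\eta\varphi'\mid Q]$, respectively. The pair $(S,\zeta_+)$ has a bounded density on a bounded set. Apply (A.2) to $\zeta_+$ for each fixed $S$, and integrate over $S$. This proves (A.7).

In both cases, changing the selected coefficients changes $\eta$ on the box by a constant plus a function of norm at most $CH_i$. By (A.1), every root gain changes by at most $CH_i$. Hence (A.6) is possible only if the other coefficients are such that $r_{(1)}\le C'H_i$ for all values of the selected ones. By (i), this has probability at most $CM^2H_i/H$. Multiplying by (A.7) proves (ii). □

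The next lemma transfers such estimates to the boxes chosen by the tree.

**Lemma 5.** *Let $M\ge2$. Consider a measurable property of $\xi$, the relevant sides of a box, and its shifts. Suppose that it has probability at most $\delta$ over $\xi$ for every fixed box with relevant sides at least $(B+2)^{-M}$ and all fixed shifts. Then, for every splitting rule and every $x$, the probability that some node of depth at most $M$ on the path of $x$ has the property is at most $CM^{4s+1}\delta$.*

*Proof.* Fix $\xi$. For $j\le s$ define a measure on $[0,1]$ by

$$\omega_j(dz)=\frac{(B+2)\,dz}{\max\{|z-x_j|,(B+2)^{-M}\}}.$$

Its total mass is at most $CM$. Consider a node of depth at most $M$ on the path of $x$. Given the past at its creation, each of its thresholds for attribute $j$ has density at most $(B+2)/h_j$ on side $j$. This side contains $x_j$ and has length at least $(B+2)^{-M}$. So the conditional law of the threshold is dominated by $\omega_j$.

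Fix a depth $l\le M$. Each of the $2s$ relevant faces of the box at that depth is either a face of the cube or a threshold drawn at an ancestor. A *pattern* records, for each face, either "original" or the depth of that ancestor and the index $b$ in (1). There are at most $(1+MB)^{2s}$ patterns. Distinct faces use distinct depths, since a node makes only one cut.

For a fixed pattern, consider the thresholds that it names, whether or not the rule selects them. Condition successively, starting from the deepest one. On the event that the named nodes exist, the joint law of these thresholds is dominated by the product of the corresponding measures $\omega_j$. When the pattern occurs, these thresholds determine the relevant sides of the box.

Sum over patterns and depths. We obtain a measure $\nu$ on boxes with relevant sides at least $(B+2)^{-M}$, of total mass at most $CM^{4s+1}$, such that

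$$E\Big[\sum_{Q}F(Q)\ \Big|\ \xi\Big]\le\int F\,d\nu\qquad\text{for every }F\ge0.$$

The sum is over nodes of depth at most $M$ on the path. The measure $\nu$ does not depend on $\xi$.

The shifts of a node are fresh, so we may take $F(Q)$ to be the probability, over its shifts, that $Q$ has the property for the given $\xi$. Integrating over $\xi$ and applying Fubini's theorem gives the bound. □

Define the *margin* of a node by $\mu=r_{(1)}-r_{(2)}$ if $\theta=0$, and by $\mu=r_{(1)}$ if $\theta>0$. In both cases,

$$r_{(1)}^\gamma-(1-\theta)r_{(2)}^\gamma\ge c\mu^\gamma. \tag{A.8}$$

**Lemma 6.** *There are constants $C_1,C_2$ and an event $\mathcal E$, with $P(\mathcal E\mid\xi)\ge1-\alpha$, on which Theorem 2(a) and the following statement hold. For $N\ge2$ put*

$$M=\lceil C_1\ln N\rceil,\qquad u=C_2\,(ML_{2N}/N)^{1/(d+2\gamma)}.$$

*For every $n\in[N,2N]$ and every $x$, the path of $x$ at time $n$ contains a node $Q$ of depth at most $M$ with*

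$$\mu(Q)\le u,\qquad\|\hat\eta_n(x)-\eta(x)\|\le C\sqrt{\ln N}\,H(Q). \tag{A.9}$$

*Proof.* Number the nodes in order of creation, and put $L=\ln(14DB\,i^2m^2/\alpha)$. Let $\mathcal E$ be the event that the following conditions hold for every $m\ge1$ and every node $i$ whose box $Q$ has positive probability.

- For the first $m$ elements falling in $Q$ after its creation, every candidate has $|\bar r-r|\le4\sqrt{L/m}$.
- The class frequencies of these elements are within $2\sqrt{L/m}$ of their mean.
- Of the $m$ stream elements following its creation, at least $mP_X(Q)/2-4L$ fall in $Q$.

Given the past at the creation of the node, Lemma 1 and Chernoff's bound show that these conditions fail with probability at most $(4DB+2)e^{-L}$. Since $(\sum_ii^{-2})^2<2.8$, the sum over $i$ and $m$ is at most $\alpha$. Up to time $t$ we have $i\le3t$ and $m\le t$, so $L\le L_t$. We now work on $\mathcal E$.

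*Splits.* Put $\epsilon=4\sqrt{L_t/m}$. Root gains are at most 1, so $|\bar r_j^{\,\gamma}-r_j^\gamma|\le\gamma\epsilon$ for all $j$. If (6) selects attribute $j^*$, then

$$r_{j^*}^\gamma>(1-\theta)r_j^\gamma\quad(j\ne j^*),\qquad r_{j^*}>\epsilon.$$

This proves Theorem 2(a). By Lemma 2, the side that is cut satisfies

$$H_{j^*}\ge c\,r_{(1)},\qquad H_{j^*}\ge c\sqrt{L_t/m}. \tag{A.10}$$

Conversely, by (A.8), the test succeeds whenever $c\mu^\gamma>4\gamma\epsilon$. Thus it succeeds whenever

$$m\ge CL_t\,\mu^{-2\gamma}. \tag{A.11}$$

*Depth.* Up to time $2N$, only relevant sides with $H_j\ge cN^{-1/2}$ are cut. Each cut shrinks its side by at least a fixed factor. So the depth is at most $M$ for a suitable $C_1\ge2$.

*Leaf error.* If the leaf is the root, its size is 1 and its error is at most $\sqrt2$. Otherwise, suppose that its parent was split at time $t$ with $m$ elements. The estimate uses at least $m$ elements from the leaf or from the parent. It is therefore within $2\sqrt{L_{2N}/m}$ of the corresponding class distribution.

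We have $L_{2N}/L_t\le C\ln N$. By (A.10) and the Hölder condition, the error at $x$ is at most $C\sqrt{\ln N}$ times the size of the parent. That size is at most $B+2$ times the size of the leaf. So the second inequality in (A.9) holds for every node on the path.

*A node with a small margin.* Suppose that every node on the path has $\mu>u$. Then $u<1$. By (A.10), every box on the path has $H_j\ge cu$ for all $j\le s$. No irrelevant side has been cut, so each of these boxes has probability at least $cu^d$.

One of the at most $M+1$ nodes was the leaf of $x$ during at least $N/(M+1)$ consecutive stream elements. By the third condition of $\mathcal E$, the number $m$ of elements that it received satisfies

$$m\ge\frac{cNu^d}{M}-4L_{2N}=cC_2^{d+2\gamma}L_{2N}u^{-2\gamma}-4L_{2N}.$$

For large $C_2$, condition (A.11) then holds with $m-1$ in place of $m$. The node would have been split before receiving its $m$-th element, which is a contradiction. □

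**Proof of Theorem 2.** Part (a) is contained in Lemma 6. Fix $N$ and take $M,u$ from that lemma. If $u\ge1$, then (7) is trivial, so assume $u<1$.

Let $S(x)$ be the largest size of a node on the path of $x$ with depth at most $M$ and margin at most $u$. Put $S(x)=0$ if there is no such node. Apply Lemmas 4 and 5 to the property "size at least $H$ and margin at most $u$". For the values of $\kappa$ allowed in (b),

$$P(S(x)\ge H)\le CM^{4s+5}(u/H)^\kappa.$$

Since $S(x)\le1$ and $\ln(1/u)\le CM$,

$$E\,S(x)^\kappa\le u^\kappa+CM^{4s+5}u^\kappa\int_u^1\frac{dH}{H}\le CM^{4s+6}u^\kappa.$$

On $\mathcal E$, inequality (A.9) gives

$$\max_{N\le n\le2N}R_{n,\kappa}\le C(\ln N)^{\kappa/2}\int S(x)^\kappa\,P_X(dx).$$

Take expectations. The total power of $\ln N$ is at most $\kappa/2+4s+6+\kappa/3\le4s+8$, which proves (7). Part (c) follows from Markov's inequality and the Borel–Cantelli lemma along $N=2^i$. □

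**Proof of Theorem 3.** We use Assouad's method [21]. Put $\delta=n^{-1/(d+2)}$, and divide relevant side $j$ into $\lceil\delta^{-1/\beta_j}\rceil$ equal parts. For each resulting cell $Q$, with sides $[a_j,a_j+h_j]$, define

$$b_Q(x)=c_2\delta\prod_{j\le s}\psi\Big(\frac{x_j-a_j}{h_j}\Big).$$

For signs $\tau_Q\in\{-1,1\}$, put

$$f_\tau=(1/K,\dots,1/K)+(1,-1,0,\dots,0)\sum_Q\tau_Qb_Q.$$

For small $c_2$, every $f_\tau$ satisfies (A2), and all coordinates of the perturbed concept are at least $1/(4K)$.

Fix $\xi$. Changing one sign changes the law of $n$ elements by Kullback–Leibler divergence at most $Cc_2^2n\delta^{d+2}=Cc_2^2$. For small $c_2$, Pinsker's inequality bounds the total variation distance by $1/2$. By the triangle inequality, the expected absolute error on $Q$, averaged over its two signs, is then at least $c\int b_Q$.

Sum over the cells and average over $\tau$ and $\xi$. The average of $ER_{n,1}$ is at least $c\delta$, so some $\tau$ attains this bound. Jensen's inequality gives the case $\kappa=2$. □

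**Proof of Theorem 4.** Lemmas 2, 3 and 6 use only (A1), the Hölder condition on $\eta$, and a positive lower bound on its coordinates. They therefore apply here with $d=s$.

(a) Let $\Gamma$ be the part of the hyperplane $\sum_jx_j=s/2$ inside $[\frac14,\frac34]^s$, with normalized surface measure. For $s=1$ it is a single point. Fix $\varepsilon>0$ and $x\in\Gamma$, and put $h=n^{-1/(s+4)-\varepsilon}$.

By Lemma 3, the leaf of $x$ has a side of length at least $h$, except with probability $Cn^{-c}$. A box of depth $\lceil C\ln n\rceil$ has volume at most $n^{-2}$, so it receives an element with probability at most $1/n$. Apart from this event, the path is no deeper than that. A threshold drawn on a side of length at least $h$ falls within $hn^{-\varepsilon}$ of the corresponding coordinate of $x$ with conditional probability at most $Cn^{-\varepsilon}$.

Hence, except with probability $Cn^{-c}$, the leaf contains an axis-parallel segment centred at $x$ with half-length $hn^{-\varepsilon}$. Call such a point $x$ *good*. By Markov's inequality and the Borel–Cantelli lemma, almost surely half of $\Gamma$ is good for all large powers of two $n$. One direction then serves a subset of measure at least $1/(2s)$.

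The segments in this direction are disjoint, and each lies in a single leaf at all times up to $n$. On one half of each segment the predicted class is wrong. At distance $z$ from the centre, this costs $|2\eta_1-1|=z/s$. Integration gives $\Delta_{n'}\ge c(hn^{-\varepsilon})^2$ for all $n'\le n$. Since $\varepsilon$ is arbitrary, (a) follows.

(b) For this concept, every box has $\mu=r_{(1)}\ge cH(Q)$. By Lemma 6, on $\mathcal E$ the error of $\hat\eta_n$ is everywhere at most $e=C\sqrt{\ln N}\,u$ for $n\in[N,2N]$. The predicted class can be wrong only where $|\eta_1-\frac12|\le e$. This set has probability at most $Ce$, and the cost on it is at most $2e$. Thus $\Delta_n\le Ce^2=n^{-2/(s+2)+o(1)}$. □

## References

[1] S.I. Amoukou, S. Mishra, M. Veloso, Correcting split selection in online decision trees via anytime-valid inference, in: Proc. ICML, 2026. arXiv:2605.31239.

[2] L. Breiman, J. Friedman, R. Olshen, C. Stone, Classification and Regression Trees, Wadsworth, 1984.

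[3] A. Brutzkus, A. Daniely, E. Malach, ID3 learns juntas for smoothed product distributions, in: Proc. COLT, 2020.

[4] C.-M. Chi, P. Vossler, Y. Fan, J. Lv, Asymptotic properties of high-dimensional random forests, Annals of Statistics 50 (2022).

[5] M. Denil, D. Matheson, N. de Freitas, Consistency of online random forests, in: Proc. ICML, 2013.

[6] R. De Rosa, N. Cesa-Bianchi, Confidence decision trees via online and active learning for streaming data, Journal of Artificial Intelligence Research 60 (2017) 1031–1055.

[7] P. Domingos, G. Hulten, Mining high-speed data streams, in: Proc. KDD, 2000, pp. 71–80.

[8] D. Donoho, CART and best-ortho-basis: a connection, Annals of Statistics 25 (1997) 1870–1911.

[9] P. Geurts, D. Ernst, L. Wehenkel, Extremely randomized trees, Machine Learning 63 (2006) 3–42.

[10] B. Hunt, T. Sauer, J. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, Bulletin of the AMS 27 (1992) 217–238.

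[11] R. Jin, G. Agrawal, Efficient decision tree construction on streaming data, in: Proc. KDD, 2003.

[12] J. Klusowski, P. Tian, Large scale prediction with decision trees, arXiv:2104.13881.

[13] R. Mazumder, H. Wang, On the convergence of CART under sufficient impurity decrease condition, in: Proc. NeurIPS, 2023. arXiv:2310.17114.

[14] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, 1989, pp. 148–188.

[15] J. Mourtada, S. Gaïffas, E. Scornet, Minimax optimal rates for Mondrian trees and forests, Annals of Statistics 48 (2020).

[16] L. Rutkowski, M. Jaworski, L. Pietruczuk, P. Duda, The CART decision tree for mining data streams, Information Sciences 266 (2014) 1–15.

[17] L. Rutkowski, L. Pietruczuk, P. Duda, M. Jaworski, Decision trees for mining data streams based on the McDiarmid's bound, IEEE Transactions on Knowledge and Data Engineering 25 (2013) 1272–1279.

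[18] E. Scornet, G. Biau, J.-P. Vert, Consistency of random forests, Annals of Statistics 43 (2015) 1716–1741.

[19] C. Scott, R. Nowak, Minimax-optimal classification with dyadic decision trees, IEEE Transactions on Information Theory 52 (2006) 1335–1353.

[20] D. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, Journal of the ACM 51 (2004) 385–463.

[21] A. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[22] Z. Xu, Y. Cai, Y.S. Tan, On stopping rules and spatial adaptation for CART, arXiv:2608.15649, 2026.
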